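# The Price of Conjunction in Compiled Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a decision set is compiled into a deterministic Decomposable Negation Normal Form (`dDNNF`) circuit, regret minimization works much as it does on the paths of a decision diagram. We ask whether this remains true when the learner pays for reconfiguring its solution and competes with a changing one. The answer depends on how deeply the conjunctions of the circuit are nested, as measured by its Strahler rank $h$. For every fixed $h\ge 2$, the worst-case competitive ratio on polynomial-size circuits with $n$ attributes is $n^{1-1/h}$, up to a factor $n^{\delta}$ for arbitrarily small $\delta>0$. For efficient learners this hierarchy collapses. Already at rank 2, no polynomial-size compilation into any language allows a ratio of $n^{1-\delta}$ in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Under Gap-ETH, we also determine the tradeoff between time and ratio at rank 2.

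## 1. Introduction

In a combinatorial prediction game, a learner repeatedly assigns $n$ binary attributes subject to fixed constraints. On trial $t$ it chooses a feasible solution, observes a vector $\boldsymbol\ell_t\in[0,1]^{2n}$ of literal losses, and pays for the literals it chose. Koriche (2018) proposed to compile the constraints into a `dDNNF` circuit $C$ before the game starts. Such circuits generalize decision diagrams by allowing the conjunction of two arbitrary subcircuits on disjoint attributes. This adds succinctness, and for regret against a fixed solution it costs nothing: the usual strategies keep their guarantees and still run by weight pushing.

The applications in that paper are configuration and planning, where revising a solution takes work and the best solution drifts. A compiled solution comes with a natural measure of this work. Its *trace* is the tree of and-nodes and literals that derives it in $C$, and going from a trace $\tau$ to a trace $\tau'$ replaces $|\tau\setminus\tau'|$ nodes. In a decision diagram this is, within a factor of two, the number of rerouted edges.

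For a sequence of traces $u=(u_1,\dots,u_T)$, define its *loss*, *drift* and *cost* by

$$L(u)=\sum_{t=1}^T \ell_t(u_t),\qquad P(u)=\sum_{t=1}^{T-1}|u_t\setminus u_{t+1}|,\qquad \mathrm{cost}(u)=L(u)+P(u),$$

where $\ell_t(u_t)$ is the total loss of the literals in $u_t$. A randomized strategy playing $\tau=(\tau_1,\dots,\tau_T)$ is *$\rho$-competitive* if

$$\mathbb E[\mathrm{cost}(\tau)]\le\rho\cdot\mathrm{cost}(u)+\beta$$

for every horizon, every loss sequence fixed in advance, and every $u$. The *additive term* $\beta$ may depend only on $C$. Our question is what the conjunctions of a compiled circuit cost in this game.

**Related Work.** The game is a metrical task system (Borodin et al., 1992) in which the task is revealed after the move. Blum & Burch (2000) related such systems to prediction with expert advice. General algorithms have a ratio quadratic in the logarithm of the number of states (Bubeck et al., 2019), which is $\mathcal O(n^2)$ for a `dDNNF`. Treating each trace as an expert, as in Lemma 1 below, gives $\mathcal O(n\log|C|)$. Neither bound uses the shape of the circuit.

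Against a fixed solution, lazy perturbed leaders control switching (Kalai & Vempala, 2005). Against a drifting one, there are results for convex decision sets with norm or indicator switching costs (Zhang et al., 2021; Mhaisen & Iosifidis, 2026). They do not bound the number of components that change in a sampled solution in terms of the number that change in the comparator.

The closest work is on multistage optimization. Buchbinder et al. (2012) treated fractional matroid bases. Gupta et al. (2014) obtained a polylogarithmic ratio for integral bases, and proved that multistage perfect matching is hard to approximate within $n^{1-\delta}$. Fluschnik et al. (2020) studied the offline complexity of multistage paths. We know of no earlier study of the problem on decomposable circuits.

**Our Results.** We measure the nesting of conjunctions by the Strahler rank $h$ of the circuit. It is 1 for decision diagrams and never exceeds $\log_2 n$. Our subject is the range $h\ge2$, for which we prove three results.

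(i) Every smooth `DNNF` of rank $h$ admits a strategy with ratio $\mathcal O(n^{1-1/h}\log^3 n\log|C|)$. The loss of the comparator is multiplied by only $1+\epsilon$ (Theorem 1).

(ii) The exponent $1-1/h$ is optimal for every $h$, with no complexity assumption (Theorem 2). The hard circuits have polynomial size, and all their or-nodes are decision nodes, as in the output of the D4 compiler (Lagniez & Marquis, 2017).

(iii) At rank 2, a ratio of $n^{1-\delta}$ is out of reach in polynomial time, whatever polynomial-size data structure is compiled in advance, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Under Gap-ETH, the running time of our strategy at rank 2 is optimal up to logarithmic factors in the exponent (Theorem 3).

| Rank | Time per trial | Ratio attained | Lower bound |
|---|---|---|---|
| fixed $h\ge2$ | unrestricted | $\tilde{\mathcal O}(n^{1-1/h})$ | $\Omega(n^{1-1/h-\delta})$ |
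| any $h\ge2$ | polynomial | $\tilde{\mathcal O}(n)$ | $n^{1-\delta}$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ |
| $2$ | $2^{\tilde{\mathcal O}(n^{1-\alpha})}$, $\frac12\le\alpha<1$ | $\tilde{\mathcal O}(n^{\alpha})$ | no ratio $o(n^\alpha)$ in time $2^{o(n^{1-\alpha})}$, under Gap-ETH |

Table 1: Competitive ratios on circuits of polynomial size.

One could instead charge only for the attributes that change. We show that this measure does not distinguish the languages, since its ratio is already almost linear on ordered binary decision diagrams (Proposition 4).

## 2. Reconfiguration via Compilation

Throughout, $C$ is a smooth `DNNF` circuit (Darwiche & Marquis, 2002) with $n\ge2$ attributes, $|C|$ edges and $N\le|C|+1$ gates. It is a rooted DAG whose leaves are literals and whose internal gates have two children. The children of an and-node mention disjoint sets of attributes, and the children of an or-node mention the same set. Constants are assumed to have been eliminated. We write $att(g)$ for the set of attributes below a gate $g$, and $n(g)=|att(g)|$. Our upper bounds do not need determinism.

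### 2.1. Traces and Distance

A *trace* of $g$ is obtained by descending from $g$, visiting both children of each and-node and one child of each or-node, and recording the and-nodes and literals visited. It is a binary tree with $n(g)$ leaves and $2n(g)-1$ nodes. In this tree, $c$ is a proper ancestor of $c'$ exactly when $att(c)\supsetneq att(c')$. We may therefore identify a trace with its set of nodes. Replacing the part of a trace below a visited gate by another trace of that gate gives a trace.

The solutions of $C$ are the leaf sets of its traces, and in a `dDNNF` each solution has exactly one trace. The distance $|\tau\setminus\tau'|=\frac12|\tau\triangle\tau'|$ is less than $2n$. It is at least the number of attributes on which the two solutions differ. We set $\ell_t(c)=0$ for every and-node $c$.

### 2.2. Rank and Growth

Literals have *rank* 0. A gate whose children have ranks $a$ and $b$ has rank

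$$\max\{a,b\}\ \text{ if it is an or-node},\qquad \max\{a,\,b,\,1+\min\{a,b\}\}\ \text{ if it is an and-node}.$$

The rank of $C$ is that of its root. This is the Horton–Strahler number, extended to or-nodes. In a decision diagram every and-node has a literal child, so the rank is 1. A chain of conjunctions whose side branches are diagrams has rank at most 2.

A *truncated trace* is obtained from a trace by deleting the proper descendants of some nodes. The next bound is a form of the count of Ehrenfeucht & Haussler (1989).

**Proposition 1.** If $g$ has rank at most $y$, then a truncated trace of $g$ of height at most $x$ has at most $(x+1)^y$ leaves.

*Proof.* We use induction on $x$. The claim is clear for a single node. Otherwise the top node is an and-node of rank at most $y$, so its children have ranks at most $y$ and $y-1$, in some order. The number of leaves is at most $x^y+x^{y-1}\le(x+1)^y$. ☐

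### 2.3. Anchors and Conditioning

An *anchor set* is a set $K$ of and-nodes contained in some trace of $C$. This property can be tested by one max-sum pass. Conditioning on $K$ splits the circuit into independent parts, one below each anchor and one, denoted $*$, at the root.

**Proposition 2.** Given an anchor set $K$, one can build in polynomial time smooth `DNNF` circuits $C_{K,a}$, for $a\in K\cup\{*\}$, with the following properties.

1. Each has at most $N$ gates and $n$ attributes, and together they have at most $2n$ attributes.
2. The traces of $C$ containing $K$ are exactly the unions of one trace, called a *piece*, from each $C_{K,a}$.
3. In such a union, each anchor is the top node of one piece and a leaf of another. Any other node lies in exactly one piece, whose index depends only on that node and on $K$.

*Proof.* Order $K$ by inclusion of attribute sets. Let $H(*)$ consist of the maximal anchors, and for $a\in K$ let $H(a)$ consist of the maximal anchors strictly below $a$. The sets $att(v)$, $v\in H(a)$, are disjoint.

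Take the subcircuit rooted at $a$, or all of $C$ if $a=*$. Turn each $v\in H(a)$ into a literal on a new attribute. Replace by 0 every original literal whose attribute lies in some $att(v)$ with $v\in H(a)$. Eliminate constants and unreachable gates, and call the result $C_{K,a}$.

Consider a trace of a surviving gate $g$. The original attribute sets of its leaves partition $att(g)$, and an attribute in $att(v)$ can be covered only by $v$. So the leaves are the nodes $v\in H(a)$ with $att(v)\subseteq att(g)$, together with one literal for each remaining attribute of $g$. The attributes of the trace thus depend only on $g$, which proves smoothness. Decomposability is inherited. Each circuit has at most $n$ attributes, and their total is $n+|K|\le2n$.

Cutting a trace that contains $K$ at its anchors gives a trace of each $C_{K,a}$. Conversely, pieces can be substituted into one another to form a trace of $C$ containing $K$. A node $c\notin K$ lies in the piece of the smallest anchor $a$ with $att(a)\supsetneq att(c)$, or in the piece $*$ if there is none. ☐

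## 3. Competitive Prediction via Compilation

Our strategy has two layers. The inner layer is efficient, but it pays for each change of the comparator in proportion to the smaller side of the conjunction that changed. The outer layer learns an anchor set under which every conjunction has one small side. Both layers use the same forecaster.

### 3.1. Lazy Hedge

The following lemma is a variant of the tracking bounds of Herbster & Warmuth (1998) and Blum & Burch (2000). We prove it because we need it on every interval, for a general metric, and with no dependence on the horizon. We write $\mathrm{TV}$ for total variation distance.

**Lemma 1.** Let $\gamma\in(0,\frac14]$, and let $(E,\sigma)$ be a finite metric space with $\sum_{j\ne i}e^{-\sigma(i,j)}\le\gamma/2$ for all $i$. There is a deterministic forecaster that computes a distribution $p_t$ on $E$ from $f_1,\dots,f_{t-1}\in[0,1]^E$ and satisfies, for every interval $I=[t_0,t_1]$ and every sequence $(i_t)_{t\in I}$ in $E$,

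$$\sum_{t\in I}\big(\langle f_t,p_t\rangle+\mathrm{TV}(p_t,p_{t+1})\big)\le(1+4\gamma)\sum_{t\in I}f_t(i_t)+\frac2\gamma\Big(2\,\mathrm{diam}(E)+\sum_{t=t_0}^{t_1-1}\sigma(i_t,i_{t+1})\Big).$$

*Proof.* Set $a_1(i)=1$ and

$$a_{t+1}(i)=\max_j a_t(j)e^{-\gamma f_t(j)-\sigma(i,j)},\qquad b_t(i)=\Big[a_t(i)-2\sum_{j\ne i}a_t(j)e^{-\sigma(i,j)}\Big]_+ .$$

Let $A_t$ and $B_t$ be the sums of $a_t$ and $b_t$. The hypothesis gives $B_t\ge(1-\gamma)A_t$, and we play $p_t=b_t/B_t$.

By the triangle inequality, $a_t(i)\ge a_t(j)e^{-\sigma(i,j)}$ for all $i,j,t$. Hence $a_{t+1}\le a_t$ coordinatewise. Put $x_t=1-A_{t+1}/A_t$.

If $b_t(i)>0$, every term $j\neq i$ in the maximum is below $a_t(i)/2$, so $a_{t+1}(i)=a_t(i)e^{-\gamma f_t(i)}$. Since $1-e^{-\gamma f}\ge\gamma(1-\gamma/2)f$ on $[0,1]$ and $b_t\le a_t$, we get

$$x_t\ge\gamma(1-\gamma/2)(1-\gamma)\langle f_t,p_t\rangle .$$

Moreover, $\|b_t-b_{t+1}\|_1\le(1+\gamma)(A_t-A_{t+1})$, so

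$$\mathrm{TV}(p_t,p_{t+1})\le\frac{\|b_t-b_{t+1}\|_1}{B_t}\le\frac{1+\gamma}{1-\gamma}\,x_t .$$

The function $\frac1{(1-\gamma/2)(1-\gamma)}+\frac{\gamma(1+\gamma)}{1-\gamma}$ is convex, equals 1 at 0, and is below 2 at $\frac14$. It is therefore at most $1+4\gamma$, and

$$\langle f_t,p_t\rangle+\mathrm{TV}(p_t,p_{t+1})\le\frac{1+4\gamma}{\gamma}\,x_t\le\frac{1+4\gamma}{\gamma}\ln\frac{A_t}{A_{t+1}} .$$

It remains to bound the telescoped sum. Following the sequence $(i_t)$ in the recursion gives

$$A_{t_1+1}\ge a_{t_0}(i_{t_0})\exp\Big(-\gamma\sum_{t\in I} f_t(i_t)-\sum_{t=t_0}^{t_1-1}\sigma(i_t,i_{t+1})\Big).$$

Also, $A_{t_0}\le|E|\,e^{\mathrm{diam}(E)}a_{t_0}(i_{t_0})$, and the hypothesis implies $|E|\le e^{\mathrm{diam}(E)}$. The claim follows, using $1+4\gamma\le2$. ☐

We call this forecaster *Lazy Hedge* (LH). It maintains a random element with law $p_t$ and updates it by maximal coupling, so the element changes with probability $\mathrm{TV}(p_t,p_{t+1})$.

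For the rest of the section, fix $\epsilon\in(0,1]$ and set

$$D=\lceil2\log_{4/3}n\rceil+2,\qquad\gamma=\frac{\epsilon}{8(D+1)},\qquad\mu=\ln\frac{4N}{\gamma},\qquad\Gamma=\frac{24\mu D}{\gamma}.$$

Then $(1+4\gamma)^{D+1}\le e^{\epsilon/2}\le1+\epsilon$, and $\Gamma=\mathcal O(\epsilon^{-1}\log^2n\log(|C|/\epsilon))$.

### 3.2. Pivot Hedge

The inner layer nests copies of LH along a balanced decomposition of traces. The decomposition follows the depth reduction of Valiant et al. (1983). Nested forecasters appear in task systems (Bartal et al., 1997) and in regret circuits (Farina et al., 2019).

For an and-node $w$, let $w^+$ be the child with more attributes, with ties broken in a fixed way. Let $w^-$ be the other child, and put $\lambda(w)=n(w^-)$. For a literal $w$, put $\lambda(w)=1$ and $w^+=\bot$, where $att(\bot)=\varnothing$. The *spine* of a trace descends from its top node through the $+$ sides. In a trace of $g$, every node with more than $n(g)/2$ attributes is on the spine.

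A *task* is a pair $\theta=(g,v)$, where either $v=\bot$, or $v$ occurs in a trace of $g$ and $n(v)>n(g)/2$. If $v=\bot$, its *fragments* are the traces of $g$. Otherwise they are the traces of $g$ containing $v$, with $v$ and its descendants removed. The *size* of $\theta$ is $m=n(g)-n(v)$. A fragment has $m$ literals and at most $2m$ nodes. Tasks of size 0, among which we count $(\bot,\bot)$, are *empty*: their only fragment is $\varnothing$.

As $w$ ranges over the spine nodes of a fragment, the intervals

$$\big(\,n(w^+)-n(v),\ n(w)-n(v)\,\big]$$

have lengths $\lambda(w)$ and partition $(0,m]$. Call $w$ a *pivot* of the fragment if its interval meets $(m/2,3m/4]$. Then

$$\sum_{w\text{ pivot of the fragment}}\lambda(w)\ge m/4. \tag{1}$$

The pivots of $\theta$ are those of all its fragments. A pivot has $n(w)>n(g)/2$, so it is on the spine of every fragment that contains it.

The *subtasks* of $(\theta,w)$ are $(g,w)$, $(w^+,v)$ and, if $w$ is an and-node, $(w^-,\bot)$. The fragments of $\theta$ containing $w$ are exactly the unions of $\{w\}$ with one fragment of each subtask. The sizes of the subtasks sum to $m$, or to $m-1$ if $w$ is a literal.

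The first two subtasks have size less than $3m/4$. The third has size at most $m$, and at most $m/2$ when $v=\bot$. Since the third itself has second component $\bot$, the size shrinks by a factor $3/4$ within any two steps. So a sequence of nested nonempty tasks has length at most $D$.

**Algorithm 1** Pivot Hedge (PH)

> Each nonempty task $\theta$ runs an independent copy of LH on its pivots, with all distances equal to $\mu$. Let $p^\theta_t$ be its distribution and $w_t(\theta)$ its current pivot. Empty tasks have *charge* $c_t=0$.
>
> **for** $t=1$ **to** $T$ **do**
> 1. Starting from $\theta_0=(\text{root},\bot)$, assemble a trace recursively from the pivots $w_t(\theta)$. Play it and observe $\boldsymbol\ell_t$.
> 2. For each nonempty task $\theta$ of size $m$, after all its subtasks:
>    - set $F_t(w)=\ell_t(w)+\sum_{\theta'\text{ subtask of }(\theta,w)}c_t(\theta')$ for each pivot $w$;
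>    - update the copy of LH with the loss $F_t/(3m)$;
>    - set $c_t(\theta)=\min\{3m,\ \langle F_t,p_t^\theta\rangle+3m\,\mathrm{TV}(p^\theta_t,p^\theta_{t+1})\}$.

The sizes of the subtasks ensure that $F_t\le3m$, so Lemma 1 applies. All charges and distributions are deterministic functions of the losses. There are $\mathcal O(N^2)$ tasks with at most $N$ pivots each, and they can be listed from reachability and attribute counts. On a uniform metric, an update of LH takes linear time. A trial of PH thus takes $\mathcal O(|C|^3)$ operations on reals.

**Proposition 3.** PH satisfies $\mathbb E[\ell_t(\tau_t)+|\tau_t\setminus\tau_{t+1}|]\le c_t(\theta_0)\le3n$ on each trial. For every interval $I$ and all traces $(u_t)_{t\in I}$,

$$\sum_{t\in I}c_t(\theta_0)\le(1+4\gamma)^D\sum_{t\in I}\ell_t(u_t)+\Gamma\,(n+4DW),\qquad W=\sum_{t,\,t+1\in I}\ \sum_{c\in u_t\setminus u_{t+1}}\lambda(c).$$

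If PH is run with the same parameters on a circuit with $n'\le n$ attributes and at most $N$ gates, both bounds hold with $n'$ in place of $n$.

*Proof.* Let $Z_t(\theta)$ be the loss of the fragment assembled for $\theta$ at trial $t$, plus the number of its nodes that are absent from the next such fragment. Then $Z_t(\theta)\le3m$, and

$$Z_t(\theta)\le\ell_t(w_t(\theta))+\sum_{\theta'\text{ subtask of }(\theta,w_t(\theta))}Z_t(\theta')+2m\cdot\mathbb 1[w_{t+1}(\theta)\ne w_t(\theta)].$$

The pivot of $\theta$ is independent of the pivots of all other tasks. By induction, $\mathbb E Z_t(\theta)\le c_t(\theta)$, which is the first claim.

For the second claim, we decompose the comparator with hindsight. An *instance* consists of a nonempty task $\theta$, an interval $J$, and fragments $(\varphi_t)_{t\in J}$ of $\theta$. Its weighted drift $W'$ is defined like $W$. Generation 1 consists of the instance $(\theta_0,I,(u_t))$.

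Cut the interval $J$ of an instance into *epochs*. At the first trial of an epoch, choose the pivot $w$ of the current fragment that remains in the fragments for the longest consecutive time. The epoch lasts as long as $w$ remains, or until $J$ ends. If the epoch is not the last, every pivot of its first fragment is removed in a transition that starts within the epoch. By (1), there are at most $1+4W'/m$ epochs.

On an epoch $J'$ with pivot $w$, Lemma 1 with the constant sequence $w$ gives

$$\sum_{t\in J'}c_t(\theta)\le(1+4\gamma)\sum_{t\in J'}\Big(\ell_t(w)+\sum_{\theta'\text{ subtask of }(\theta,w)}c_t(\theta')\Big)+\frac{12\mu m}{\gamma}. \tag{2}$$

Splitting the fragments at $w$ gives one instance on $J'$ for each nonempty subtask. These instances form the next generation. There are at most $D$ generations.

In an instance with task $(g,v)$, the fragment $\varphi_t$ consists of the nodes $c\in u_t$ with $att(c)\subseteq att(g)$ and $att(c)\not\subseteq att(v)$. So a node leaves the fragment only by leaving $u_t$. Also, within a generation, each pair $(t,c)$ belongs to at most one instance. Hence the weighted drifts in a generation sum to at most $W$.

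Let $X_i$ be the sum of the task sizes over all epochs of generation $i$, and let $X_0=n$. The sizes of the instances of generation $i$ sum to at most $X_{i-1}$. Our count of epochs gives $X_i\le X_{i-1}+4W$, and so $\sum_{i=1}^DX_i\le D(n+4DW)$.

Now unroll (2). Each literal of $u_t$ is used as a pivot at most once at trial $t$, so

$$\sum_{t\in I}c_t(\theta_0)\le(1+4\gamma)^D\Big(\sum_{t\in I}\ell_t(u_t)+\frac{12\mu D}{\gamma}(n+4DW)\Big).$$

The result follows from $(1+4\gamma)^D\le2$. For a smaller circuit, the same proof applies with $X_0=n'$. ☐

**Corollary 1.** With $\epsilon=1$, PH runs in polynomial time and is $\mathcal O(\Lambda\log^3n\log|C|)$-competitive, where $\Lambda=\max_c\lambda(c)\le n/2$.

Decision diagrams have $\Lambda=1$. From rank 2 on, however, $\Lambda$ can be as large as $n/2$, and a second layer is needed.

### 3.3. Anchored Hedge

Suppose that the anchors meet every downward path of $r$ and-nodes in the comparator's trace. Then the pieces are shallow, and by Proposition 1 every conjunction has a side with at most $r^{h-1}$ leaves in its piece. Such anchors need to change only about once per $r$ changes of the comparator, and tracking one change costs about $n$. We shall balance $r^{h-1}$ against $n/r$.

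**Algorithm 2** Anchored Hedge (AH)

> **Parameters:** an integer $r\in[1,n]$, $\pi=\min\{1,\ln(2n^2)/r\}$, and $k=6\pi n$.
>
> Let $E$ be the family of anchor sets of size at most $k$, with $\sigma(K,K')=\mu|K\triangle K'|$. Run LH on $E$. Independently, run PH on every $C_{K,a}$ with $K\in E$, giving loss 0 to the new literals.
>
> **for** $t=1$ **to** $T$ **do**
> 1. Let $K$ be the current element of LH. Play the union of the pieces proposed by the copies of PH on the circuits $C_{K,a}$, and observe $\boldsymbol\ell_t$.
> 2. Update all copies of PH. For each $K\in E$, let $G_t(K)$ be the sum of the root charges of its copies.
> 3. Update LH with the loss $G_t/(6n)$.

**Theorem 1.** Let $C$ be a smooth `DNNF` of rank at most $h$. For every loss sequence and every sequence of traces $u$, AH satisfies

$$\mathbb E[\mathrm{cost}(\tau)]\le(1+\epsilon)L(u)+\mathcal O\!\left(\Big(r^{h-1}+\frac nr\Big)\frac{\log^3n\,\log(|C|/\epsilon)}{\epsilon}\right)\big(n+P(u)\big),$$

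where the implied constant is absolute. It uses $|C|^{\mathcal O((n/r)\log n)}$ operations per trial. In particular, $r=\lfloor n^{1/h}\rfloor$ and $\epsilon=1$ give the competitive ratio $\mathcal O(n^{1-1/h}\log^3n\log|C|)$.

*Proof.* The running time follows from $|E|\le(N+1)^k$. Lemma 1 applies to $E$ because

$$\sum_{K'\ne K}e^{-\sigma(K,K')}\le\Big(1+\frac{\gamma}{4N}\Big)^N-1\le\frac\gamma2 .$$

Moreover, $\mathrm{diam}(E)\le2k\mu$. By Propositions 2 and 3, $G_t\le6n$, and the expected cost of trial $t$, including the move that follows it, is at most $\langle G_t,p_t\rangle+2n\,\mathrm{TV}(p_t,p_{t+1})$.

Cut the horizon greedily into maximal intervals, called *phases*, within which $u$ has drift at most $n$. There are at most $1+P(u)/n$ phases. Fix a phase $I$ with first trial $t_0$, loss $L_I$ and drift $P_I\le n$. It contains at most $n+1$ distinct traces.

We first choose anchors for the comparator. Let $X$ contain each and-node independently with probability $\pi$. A trace has at most $n-1$ downward paths of $r$ and-nodes, since such a path is determined by its lowest node. The probability that $X$ misses one of these paths in some trace of the phase is at most $(n^2-1)(1-\pi)^r<\frac12$. Next, the variable

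$$Q=|X\cap u_{t_0}|+\sum_{t,\,t+1\in I}|X\cap(u_t\triangle u_{t+1})|$$

has expectation at most $3\pi n=k/2$, so it exceeds $k$ with probability at most $\frac12$. We can thus fix a set $X$ that meets all these paths and has $Q\le k$.

Put $K_t=X\cap u_t$. Then $K_t\in E$ and $\sum_{t,t+1\in I}|K_t\triangle K_{t+1}|\le k$. By Lemma 1, the expected cost of the phase is at most

$$(1+4\gamma)\sum_{t\in I}G_t(K_t)+\frac{60\,nk\mu}{\gamma}. \tag{3}$$

We next bound $\lambda$ inside the pieces of $u_t$ cut at $K_t$. Let $c$ be an internal node of such a piece. In $C$, some child $g$ of $c$ has rank at most $h-1$. The part of the piece on that side is a truncated trace of $g$. None of its internal nodes is in $X$, so its height is at most $r-1$. By Proposition 1, it has at most $r^{h-1}$ leaves. Therefore $\lambda(c)\le r^{h-1}$, where $\lambda$ is computed in the circuit $C_{K_t,a}$ of the piece. The leaves of a piece have $\lambda=1$.

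The phase splits into at most $k+1\le2k$ intervals on which $K_t$ is constant. On each of them, Proposition 2 shows that the losses and drifts of the pieces add up to those of $u$. Applying Proposition 3 to every piece on every interval yields

$$\sum_{t\in I}G_t(K_t)\le(1+4\gamma)^DL_I+\Gamma\big(4kn+4Dr^{h-1}P_I\big).$$

Since $60\mu/\gamma\le2\Gamma$, the quantity (3) is at most $(1+\epsilon)L_I+10\Gamma kn+8\Gamma Dr^{h-1}P_I$. Summing over the phases,

$$\mathbb E[\mathrm{cost}(\tau)]\le(1+\epsilon)L(u)+10\Gamma k\,(n+P(u))+8\Gamma Dr^{h-1}P(u).$$

The theorem follows from $k=\mathcal O((n/r)\log n)$. ☐

## 4. Lower Bounds

A *decision circuit* is a smooth `DNNF` in which every or-node has the form $(x\wedge c)\vee(\overline x\wedge c')$. Such a circuit is deterministic.

Our hard circuits begin with a decision tree on a few *selector* attributes, whose value selects a constraint on the other attributes. To *request* a selector value, the environment gives loss 1 to the selector literals that contradict it, and loss 0 to all other literals, for $n$ consecutive trials. The learner must then satisfy the selected constraint on one of these trials, or lose at least $n$.

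### 4.1. Product Codes

We need many tests whose outcomes can be prescribed independently, but whose outcomes are expensive to alter afterwards. The requirement resembles that of smooth codes (Katz & Trevisan, 2000). Products of Reed–Solomon codes meet it with tests that read their input in a fixed order.

**Lemma 2.** Let $q=2^b\ge4$, $k=q^m$ and $\kappa=(q/2)^m=k^{1-1/b}$. There are a set $Y$ of size $\kappa$ and sets $A(y,a)\subseteq\mathbb F_q^k$, for $y\in Y$ and $a\in\mathbb F_q$, such that:

1. for every map $\phi:Y\to\mathbb F_q$, some word lies in $A(y,\phi(y))$ for all $y$;
2. if $a\ne a'$, a word of $A(y,a)$ and a word of $A(y,a')$ differ in at least $\kappa$ positions;
3. each $A(y,a)$ is recognized from left to right by a deterministic automaton with at most $k^q$ states per position.

*Proof.* Fix $Y_0\subset\mathbb F_q$ of size $q/2$, and let $Y=Y_0^m$. A *codeword* is the list of the $q$ values of a univariate polynomial of degree less than $q/2$.

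To decode a word along $y\in Y$, cut it into consecutive groups of $q$ symbols. Reject unless every group is a codeword, and replace each group by the value of its polynomial at the first coordinate of $y$. Repeat with the remaining coordinates of $y$. Let $A(y,a)$ consist of the words that are not rejected and end as the symbol $a$.

For the first property, interpolate $\phi$ by an $m$-variate polynomial with individual degrees less than $q/2$. List its values on $\mathbb F_q^m$, with the first coordinate varying fastest. For the second, distinct codewords differ in more than $q/2$ positions, so undoing one decoding stage multiplies the number of differences by at least $q/2$. For the third, the automaton stores one unfinished group per stage, which takes at most $q^{qm}=k^q$ states. ☐

### 4.2. The Rank Hierarchy

The construction stacks $h-1$ layers of these tests above a layer of repeated symbols. The comparator knows all future outcomes and encodes them once. It then updates only partial decodings, and those in the lower layers rarely change. The learner has to rewrite much of the bottom layer after most requests.

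**Theorem 2.** For every integer $h\ge2$ and every $\delta>0$, there is an infinite family of decision circuits of rank at most $h$ and size $n^{\mathcal O(1)}$ on which every strategy has competitive ratio $\Omega(n^{1-1/h-\delta})$. This holds even if the learner pays only for the attributes it changes, while the comparator pays for the nodes it changes.

*Proof.* Fix an integer $b\ge\max\{2,2/\delta\}$ and let $m$ grow in Lemma 2. Implied constants may depend on $b$ and $h$. A *register* is a group of $b$ attributes holding one symbol of $\mathbb F_q$.

*The circuit.* A block of level 1 consists of $k$ registers. For each symbol $a$, it has a gate $g_1(a)$. This gate is a chain of conjunctions of literals stating that all $k$ registers hold $a$, so it has rank 1.

For $2\le j\le h$, a block of level $j$ consists of $k$ blocks $B_1,\dots,B_k$ of level $j-1$ and $k$ registers $z_1,\dots,z_k$. For all $y_2,\dots,y_j\in Y$ and $a\in\mathbb F_q$, it has a gate $g_j(y_2,\dots,y_j;a)$ stating that

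$$(z_1,\dots,z_k)\in A(y_j,a)\quad\text{and}\quad B_i\text{ satisfies }g_{j-1}(y_2,\dots,y_{j-1};z_i)\ \text{ for all }i.$$

This gate simulates the automaton for $A(y_j,a)$. At position $i$, it branches on the bits of $z_i$. It then conjoins the appropriate gate of $B_i$ with the gate of the next state, which is omitted at the last position. Branches that cannot accept are deleted. The gates of $B_i$ are shared by all gates that use them. We call the other nodes just created the *own nodes* of the block.

Each own and-node has a child that is a literal or a gate of level $j-1$. By induction, $g_j$ has rank at most $j$.

The full circuit has one block of level $h$ and $\mathcal O(\log k)$ selector attributes. The selector encodes $\bar y=(y_2,\dots,y_h)$ and a symbol $a$, and selects $g_h(\bar y;a)$. This is a decision circuit of rank at most $h$, with $n=\Theta(k^h)$. There are $k^{h-j}$ blocks of level $j$, each with $\mathcal O(\kappa^{j-1}k^{q+1})$ own nodes, so $|C|=\mathcal O(k^{h+q})$.

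For $a\ne a'$, the models of $g_1(a)$ and $g_1(a')$ differ on at least $k$ attributes. By the second property in Lemma 2, each further level multiplies this distance by at least $\kappa$. So any models of $g_h(\bar y;a)$ and $g_h(\bar y;a')$ differ on at least

$$\Delta=k\kappa^{h-1}\le n$$

attributes.

*The environment.* The game consists of independent phases. In each phase, the environment draws a uniformly random map $\phi:Y^{h-1}\to\mathbb F_q$. It requests $(\bar y,\phi(\bar y))$ for all $\bar y$ in lexicographic order, so that $y_h$ varies fastest.

*The learner.* The solution played on the first trial of a request is independent of $\phi(\bar y)$. It is within distance less than $\Delta/2$ of the models of $g_h(\bar y;a)$ for at most one symbol $a$. With probability at least $\frac12$, the learner must therefore change at least $\Delta/2$ attributes during the request, or lose at least $n$. Its expected cost per phase is at least

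$$\kappa^{h-1}\Delta/4=k\kappa^{2h-2}/4. \tag{4}$$

*The comparator.* We assign a map $\phi_B:Y^{j-1}\to\mathbb F_q$ to each block $B$ of level $j$, starting with $\phi$ at the top. Let $j\ge2$. For each prefix $\bar y'\in Y^{j-2}$, the first property in Lemma 2 gives a word $z(\bar y')$ that lies in $A(y,\phi_B(\bar y',y))$ for all $y\in Y$. Set $\phi_{B_i}(\bar y')=z(\bar y')_i$. At level 1 the map is a single symbol.

On request $\bar y$, the comparator sets the selector as requested. It fills each block of level 1 with its symbol, and the registers of each block of level $j\ge2$ with that block's word $z(y_2,\dots,y_{j-1})$. Each block $B$ then satisfies $g_j(y_2,\dots,y_j;\phi_B(y_2,\dots,y_j))$, so the comparator has loss 0.

A block of level $j$ contributes $\mathcal O(k)$ own nodes to the trace, and within a phase they depend only on $(y_2,\dots,y_j)$. By the lexicographic order, they change at most $\kappa^{j-1}$ times per phase, counting the transition to the next phase. Including the selector, the drift per phase is at most

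$$\sum_{j=1}^hk^{h-j}\cdot\mathcal O(k)\cdot\kappa^{j-1}+\mathcal O(\kappa^{h-1}\log k)=\mathcal O(k^h). \tag{5}$$

Average the competitive inequality over the random maps, and let the number of phases grow so that the additive term vanishes. By (4) and (5),

$$\rho=\Omega\big(k^{h-1-(2h-2)/b}\big)=\Omega\big(n^{1-1/h-2/b}\big).\qquad ☐$$

The same tests explain why we measure drift on traces.

**Proposition 4.** Suppose that both players pay only for the attributes they change. Then every decision set admits the ratio $\mathcal O(n\log n)$. For every $\delta>0$, there are ordered binary decision diagrams of polynomial size that require the ratio $\Omega(n^{1-\delta})$.

*Proof.* For the upper bound, apply Lemma 1 to the set of solutions. Take $\gamma=\frac14$, divide the losses by $n$, and let $\sigma$ be $\ln(16n)$ times the Hamming distance on attributes.

For the lower bound, take $h=2$ in the construction above and omit the blocks of level 1. The result is an ordered diagram with $n=\Theta(k)$ and $\Delta=\kappa$. In each phase, the learner pays at least $\kappa^2/4$ in expectation. The comparator writes its registers once per phase and otherwise changes only the selector, so it pays $\mathcal O(k+\kappa\log k)=\mathcal O(k)$. The ratio is $\Omega(k^{1-2/b})$. ☐

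### 4.3. Limits of Compilation

AH does not run in polynomial time, and one might hope that a better compilation would repair this. We now show that it cannot, under standard assumptions.

We use *Gap-ETH* (Dinur, 2016; Manurangsi & Raghavendra, 2017) in its randomized, bounded-occurrence form. Consider 3-CNF formulas on $k$ variables, each variable occurring in at most $B$ clauses. The hypothesis is that, for some constants $B$ and $\eta>0$, no randomized $2^{o(k)}$-time algorithm distinguishes the satisfiable formulas from those in which every assignment violates at least $\eta k$ clauses.

**Theorem 3.** Consider strategies for decision circuits of rank at most 2 whose additive term is bounded by a polynomial in $|C|$. Let $\delta,\alpha\in(0,1)$.

(a) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no such strategy is $n^{1-\delta}$-competitive and plays $T$ trials in time $\mathrm{poly}(|C|,T)$. This holds even if it is given a data structure of size $\mathrm{poly}(|C|)$, computed from $C$ in unlimited time.

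(b) Under Gap-ETH, no such strategy is $o(n^\alpha)$-competitive and plays $T$ trials in total time $2^{o(n^{1-\alpha})}\,\mathrm{poly}(|C|,T)$, preprocessing included.

*Proof.* A *checklist* is a set of variable-disjoint clauses, each with at most three literals, over $k$ variables. Given a family $\mathcal F$ of $\mathcal O(k^3)$ checklists and an integer $M$, we build a circuit as follows.

Each variable is stored in one attribute and $M$ further copies. For each variable and each value, a shared chain of conjunctions states that the copies hold that value. The selector chooses a checklist in $\mathcal F$. The circuit then branches on the variables, clause by clause and then on those that remain, remembering whether the current clause is satisfied. After each branching it conjoins the corresponding chain. Branches that violate a clause are deleted.

This is a decision circuit of rank at most 2, with $n=\Theta(kM)$ and $|C|=\mathcal O(k|\mathcal F|+kM)$. Changing the checklist while keeping the stored assignment replaces $\mathcal O(k)$ nodes.

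Let a formula $\psi$ be the union of $z$ checklists of $\mathcal F$. Request them in turn, for $R$ cycles, where $R\ge\max\{1,\beta\}$ is polynomially bounded. If $\psi$ is satisfiable, a comparator that stores a model has cost $\mathcal O(Rzk)$. A $\rho$-competitive learner, with $\rho\ge1$, then has expected cost $\mathcal O(\rho Rzk)$.

Suppose that every assignment stored by the learner violates at least $v\ge1$ clauses of $\psi$. At the start of a cycle, its assignment violates at least $\lceil v/z\rceil$ clauses of one checklist. These clauses are variable-disjoint. So during the cycle, the learner changes at least $M\lceil v/z\rceil$ attributes, or loses at least $n\ge M\lceil v/z\rceil$. By Markov's inequality, if $\psi$ is satisfiable, the learner stores an assignment violating fewer than $v$ clauses, except with probability

$$\mathcal O\!\left(\frac{\rho zk}{M\lceil v/z\rceil}\right). \tag{6}$$

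For (a), let $\mathcal F$ consist of all single clauses, and take $v=1$ and $M=k^{\lceil6/\delta\rceil}$. Every 3-CNF on $k$ variables is a union of $z=\mathcal O(k^3)$ checklists of $\mathcal F$. With $\rho=n^{1-\delta}$, the bound (6) is $\mathcal O(k^5/n^\delta)=\mathcal O(1/k)$. Simulating the learner and checking its assignments therefore decides 3-SAT in randomized polynomial time. The circuit depends only on $k$, so the data structure can be supplied as advice. Hence $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$.

For (b), let $\psi$ be a formula as in Gap-ETH. Greedy coloring partitions its clauses into $z\le3B$ checklists, which form $\mathcal F$. Take $v=\lceil\eta k\rceil$ and $M=\lceil k^{\alpha/(1-\alpha)}\rceil$, so that $M=\Theta(n^\alpha)$ and $k=\Theta(n^{1-\alpha})$. The bound (6) is $\mathcal O(\rho/M)=o(1)$. Accept exactly when the learner stores an assignment violating fewer than $v$ clauses. This solves the gap problem in time $2^{o(k)}$. ☐

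For comparison, take $h=2$ and $r=\lfloor n^\alpha\rfloor$ in Theorem 1, with $\frac12\le\alpha<1$. On circuits of polynomial size, AH then has ratio $\tilde{\mathcal O}(n^\alpha)$ and takes time $2^{\tilde{\mathcal O}(n^{1-\alpha})}$ per trial. This matches (b) up to logarithmic factors in the ratio and in the exponent of the running time.

## 5. Conclusions

Decomposable conjunctions cost nothing for regret against a fixed solution, but they have a polynomial price when the learner must follow a drifting solution with few changes. The exponent of this price is $1-1/h$ at rank $h$. For polynomial-time learners it is already 1 at rank 2, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The rank and the parameter $\Lambda$ can both be computed in one pass, so a compiler can report them along with the size of its output.

Three questions remain open. The first is whether the factor $n^\delta$ between Theorems 1 and 2 can be reduced to a polylogarithm. The second is the time needed to attain a given ratio at rank $h\ge3$, where our upper and lower bounds differ. The third is whether the same exponents hold under semi-bandit feedback.
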